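# Near-Centralized Sample Complexity in Ad Hoc Networks without Common Channel Labels or a Common Clock

Claude

*Autonomous unpublished manuscript*

***Abstract*—A group of $N$ anonymous players shares $K\ge N$ channels whose mean gains $\mu_1\ge\dots\ge\mu_K$ are unknown and the same for everyone. The players interact only through collisions and want to occupy the best $N$ channels quickly. Time is slotted, and a player senses her own collisions and may stay silent. Players arrive at arbitrary times, have no common round counter, label the channels privately, and know neither $N$ nor the gaps. Assume $\mu_N>\mu_{N+1}$ and that nobody leaves after the last arrival. Our algorithm then reaches an optimal allocation and keeps it, with high probability, within $\tilde O(T^\star)$ rounds of that arrival, where $T^\star=(\mu_N-\mu_{N+1})^{-2}+\frac1N\sum_{a>N}(\mu_N-\mu_a)^{-2}$. For Bernoulli gains with distinct means in $[1/4,3/4]$, even a central controller starting from scratch needs $\Omega(T^\star)$ rounds. On every such instance, complete decentralization therefore costs only a polylogarithmic factor in time. If $K=O(N)$ and the gap is constant, polylogarithmically many rounds suffice.**

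***Index Terms*—Multi-player bandits, Sample complexity, Private labels, Asynchronous arrivals, Distributed matching**

## I. Introduction

A network has $N$ users and $K\ge N$ channels of unknown quality. A user who transmits alone on a channel receives a sample of its gain. Otherwise she learns only that there was a collision. The users want to end up on the $N$ best channels, one on each. Verma, Hanawal and Vaze [1] asked how quickly, and with how few collisions, this can be done when neither $N$ nor the gaps are known. Their algorithm DLC elects a leader, who explores the channels and then signals the index of a good one to each other user.

DLC relies on two prior agreements: the users start together, and they give each channel the same index. An ad hoc network need not provide either. We ask how much these agreements are worth.

There is reason to expect that they are worth a lot. When the gaps are constant, a central controller divides the channels among the users and finishes in about $K/N$ rounds. In that time each user visits about a $1/N$ fraction of the channels. With private labels, any given channel then remains unknown to almost everyone (Proposition 1). So there can be no control channel, and a leader cannot send a user to a channel by naming it. The last unplaced user would need about $K$ rounds to find the last vacant good channel. Without a common clock, signals must also be told apart from unrelated traffic.

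We show that the two agreements are worth only a polylogarithmic factor. Our contributions, in the collision-sensing model of Section II, are as follows.

- We give an algorithm, Blind Learning and Coordination (BLC), that needs no common labels, round counter, identities or shared randomness. If nobody leaves after the last arrival, it settles within $\tilde O(T^\star)$ rounds of that arrival with high probability, whatever state the earlier players were in (Theorem 1).
- If the players start together, the expected number of collisions on the success event is $\tilde O(N)$ (Theorem 2).
- For exact allocation of Bernoulli channels with distinct means in $[1/4,3/4]$, and $2\le N<K$, both bounds are optimal up to polylogarithmic factors. The lower bound on time holds even for a central controller (Theorem 3).

Three ideas make this possible. A newcomer's clock spreads like a rumor through arbitrary traffic from the other players. Each player learns only a random sample of the channels. Finally, unplaced players do not search for vacancies. Each vacancy grows a tree of placed players who could shift towards it, until the trees are large enough to be hit by a random draw.

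### A. Related Work: Multi-player Bandits and Radio Networks

Musical Chairs [2] needs no common labels, but it needs a bound on the gap and makes every player learn every arm. SIC-MMAB [3], DPE1 [4] and the no-sensing algorithm of [5] approach the centralized regret by signaling through collisions. They use common indices and a common start.

DYN-MMAB [3] allows arbitrary arrivals, even without sensing. ACE [6] also allows silent departures when at most $K/2$ players are present. In both, each player learns on her own, and the bounds involve the smallest gap among the top arms. In all these algorithms, and in DLC, some player goes through all $K$ arms, which takes $\Omega(K)$ rounds. See [7] for a survey.

Centralized identification with parallel plays is studied in [8]. Karpov and Zhang [9] split the arms randomly among agents and select thresholds by distributed search. We use both ideas, but their agents have a coordinator and common labels.

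Several other tools are borrowed. Epidemic broadcast, aggregation and coloring-based schedules under private labels appear in [10], [11], for radios that start together and exchange ordinary messages. Agreement on a round counter is studied in [12]. We also use the distinct-elements sketch of [13] and randomized rumor spreading [14]. Short augmenting paths are familiar from random graphs [15], cuckoo hashing [16] and distributed matching [17]. Our contribution is the overall guarantee, together with the synchronization and parallel relocation arguments that make it possible under collision feedback.

*Organization of the paper:* Section II gives the model. Section III describes and analyzes BLC. Section IV proves the lower bounds and Section V concludes. The longer proofs are in Section VI.

## II. Problem Setup

There are $K\ge2$ arms with means $\mu_1\ge\dots\ge\mu_K$. This numbering is used only in the analysis. Rewards lie in $[0,1]$, are independent across rounds and players, and have a distribution that depends only on the arm.

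Time is divided into rounds with common boundaries. In each round a player either plays one arm or idles, as non-leaders do in DLC. If she plays, she sees whether anyone else played that arm. If nobody did, she also receives and sees a reward. An idle player sees nothing.

All players run the same program with private coins and inputs $K,\epsilon,\delta$. Each addresses the arms through her own arbitrary permutation, and can count rounds only from her arrival.

Arrival and departure times are arbitrary, fixed in advance and unknown to the players. We call the round of the last arrival round $0$. From then on, the reward distributions and the set of $N\le K$ players are fixed. Before round $0$, distributions may change and players may leave. A departing player first completes her current frame, a block of $O(\log^2(K/\delta))$ rounds defined below.

**Definition 1.** *The players* settle by round $T$ *if, from round $T$ on, each plays a fixed arm, these arms are distinct, and their means sum to at least $\mu_1+\dots+\mu_N-\epsilon$.*

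Settling with probability $1-\delta$ implies $(\epsilon,\delta)$-optimality in the sense of [1]. Let $0\le\epsilon\le N$ and $0<\delta\le1/2$. For $a>N$ put $\Delta_a=\max\{\mu_N-\mu_a,\epsilon/N\}$. Let $\Delta=\Delta_{N+1}$, or $\Delta=1$ if $N=K$, and assume $\Delta>0$. Define
$$T^\star=\frac1{\Delta^2}+\frac1N\sum_{a>N}\frac1{\Delta_a^2},\qquad L=\ln\frac{K}{\delta\Delta}.\tag{1}$$
Note that $T^\star\ge K/N$.

The number of collisions $C$ counts the pairs (player, round), from round $0$ on, in which the player collides. Regret is the loss in total mean reward relative to the best $N$ arms, summed over the same rounds. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $L$.

## III. A Blind Adaptive Algorithm

Let $\lambda=\lceil c_0\ln(K/\delta)\rceil$. The letter $c$ denotes sufficiently large absolute integer constants. The absolute constant $c_0$ is chosen after them.

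### A. BLC Algorithm

> **BLC: Blind Learning and Coordination**
>
> Input: $K,\epsilon,\delta$.
> 1. *Synchronization:* spread the youngest clock and estimate $N$.
> 2. *Counting:* build a spanning tree and compute $N$.
> 3. *Learning:* select $N$ good arms, each with one owner.
> 4. *Matching:* pass arms along chains until everyone owns one, then settle on it.
>
> Throughout, listen for beacons and return to Phase 1 on joining a clock.

**Packets.** A packet carries $b=c\lambda^2$ bits. It is the string $010$, followed by $1100$ or $0011$ for each bit, followed by $0$. Its length is $f=4b+4$, and a *frame* is a block of $f$ rounds. The first bit carried says whether the packet is a *beacon*.

To *send* a packet on an arm, a player plays the arm in the rounds marked $1$ and idles in the others. To *listen*, she plays the arm in every round. She *decodes* a packet when $f$ consecutive collision indicators form one.

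**Cycles.** An unsettled player runs cycles of $P=258$ frames: one *work frame*, then $64$ *slots* of four frames each, then one *guard frame*.

She has a *post*, which is a uniformly random pair (arm, slot), and listens on that arm during that slot. She keeps the post for the next cycle only if she is past Phase 1 and sensed no collision there. Otherwise she draws a new post when her next cycle begins.

Phases 2–4 run in the work frames. In a work frame a player idles, sends one packet, or stays on one arm throughout. Feedback is acted on only at the end of a cycle, and feedback from the guard frame is ignored.

A settled player listens on her arm in every round. If she first senses a collision in round $t$, she stays through round $t+f$ and then idles for four frames. She then processes any beacon she decoded and resumes cycles with a new post. She leaves her work frames unused until she joins a clock. The same applies to any player who meets a situation not provided for below.

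*1) Synchronization:* A player in this phase holds a clock, a *tag* drawn uniformly from $\{i2^{-3\lambda}:1\le i\le2^{3\lambda}\}$, and a *sketch*. The sketch consists of the $3\lambda$ smallest tags she knows, or all of them if there are fewer. On arrival her clock reads $0$ and she knows only her own tag.

In every frame, with probability $1/P$, she sends a beacon containing her clock and sketch on a uniformly random arm. Sending takes precedence over listening. Beacons decoded at a post, or while settled, are processed in order as follows.

- If the receiver is not in Phase 1, or the beacon's clock is younger than hers, she *joins* that clock. She forgets her state, enters Phase 1, copies the clock and sketch, and adds a newly drawn tag of her own. Joining takes precedence over settling.
- If she is in Phase 1 with the same clock, she merges the two sketches.
- Otherwise she ignores the beacon.

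Her estimate $\nu$ of $N$ is the size of her sketch if this is below $3\lambda$. Otherwise it is $3\lambda$ divided by the largest tag in the sketch. Learning more tags never decreases $\nu$.

Put $Q=c\lambda KPf$ and $\tau=\lceil Q/\nu\rceil$. Before each cycle of this phase she checks whether her clock has reached $\tau$. If so, she idles until it reads at least $\tau+Pf$ and begins Phase 2, using her tag as her name.

*2) Counting:* All further communication uses *meetings*. Let $D=20\lambda$, and let $r$ be the current stage of Phase 3, with $r=0$ in the other phases. Each player brings a list of at most $D$ distinct arms and, for each arm, a message of $O(\lambda+r)$ bits that includes her name.

In each of $\lceil4eD^2(\lambda+r)\rceil$ work frames, she picks a uniform index in $\{1,\dots,D\}$. If her list has that entry, she sends or listens on it, with probability $1/2$ each. Messages longer than a packet are split, and the procedure is repeated for each piece. The meeting *succeeds* if everyone receives all messages for the arms on her list.

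Phase 2 begins with $m=\lceil c\lambda K/\nu\rceil$ meetings. In each, a player lists one uniformly random arm, which she remembers, and announces the smallest name she knows. Whenever this name decreases, she records a player who told her the new name as her parent.

The parent pointers will form a spanning tree. Replaying the $m$ lists in reverse order passes a sum or a maximum up the tree. Replaying them forwards distributes the result. We call this an *aggregate*. One aggregate computes $N$.

*3) Learning:* Each player puts each arm in her *sample* independently with probability $p=\min\{1,\lambda/N\}$. Initially all arms of her sample are *live* for her. Stage $r=1,2,\dots$ has accuracy $\gamma_r=2^{-r}$ and four steps.

1. *Timetable.* An aggregate computes $\ell$, the maximum of $3\lambda$ and the largest number of live arms of any player. There follow $\lambda+r$ sweeps of $4\ell$ positions, with one work frame per position. In each sweep a player assigns her unplaced live arms to distinct, uniformly random unused positions. She plays all her live arms at their positions. An unplaced arm that meets no collision is placed there for the rest of the stage.
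2. *Sampling.* The timetable is played once more. Each position now lasts enough work frames to give $2\cdot4^r(\lambda+r)$ rewards. The empirical means are rounded to the nearest multiple of $\gamma_r$.
3. *Selection.* Each player nominates her $17\lambda$ live arms with the highest estimates, or all if she has fewer. A nomination has the key (estimate, name, private label), ordered lexicographically. After one meeting on the nominated arms, the nominator with the largest key becomes an arm's *owner*. Her key and estimate become the arm's key and *value*. Binary search with $O(\lambda+r)$ aggregates finds the $N$th largest key. Let $B_r$ be the $N$ arms with the largest keys, and let $x_r$ be their smallest value.
4. *Stopping.* Stop with $B=B_r$ if $4N\gamma_r\le\epsilon$, or if $\ell\le17\lambda$ and an aggregate shows that only $N$ distinct arms were nominated. Otherwise each player discards her live arms with estimates below $x_r-3\gamma_r$.

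No player needs to know all of $B$. Each knows which arms of $B$ she owns, and from now on only these count as owned.

*4) Matching:* A player obtains a random arm of $B$, called a *draw*, through $\lceil\lambda K/N\rceil$ meetings. In each she lists her owned arms, on which she announces ownership, and one fresh uniformly random arm. Her draw is the first fresh arm that belongs to $B$.

Let $h=3\lambda$. There are $1040\lambda$ iterations, and each player makes $h+1$ new draws before each one. Every player who owns arms calls one of them her *seat* and the others *spare*. A player who owns none is *homeless*. In the meetings below, a player lists her owned arms and at most one draw.

1. *Growth.* Each spare arm is *open* and is the root of a tree. All seats start closed. In meeting $t=1,\dots,h$, each player with a closed seat learns from its owner whether her $t$th draw is open. If so, that arm becomes her *target*. Her seat then opens and joins the tree as a child of the target.
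2. *Claims* ($h+1$ meetings). Each homeless player takes her last draw as her target and claims it. Claims on closed arms are ignored. When an open arm is first claimed, its owner remembers one claimant. If the arm is her seat, she next claims her own target.
3. *Grants* ($h+1$ meetings). Each claimed spare arm is given to its remembered claimant. A seated player who receives her target next gives her old seat to its remembered claimant.

After the last iteration, each player settles on the arm she owns.

### B. Analysis of BLC

**Theorem 1.** *In the model of Section II, there is an event $\mathcal G$ of probability at least $1-\delta$ on which BLC settles by round*
$$T=O\!\left(L^2T^\star+L^8K/N\right)=\tilde O(T^\star).$$
*This also holds conditionally on any history before round $0$.*

The proof uses one lemma about packets and one for each phase.

**Lemma 1.** *Every decoded packet was sent by some player on that arm in exactly those rounds. A packet is decoded by at most one listener. It is decoded if its sender and one listener are the only players on the arm.*

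*Proof.* The prefix $010$ shows that someone played the arm in one round and in neither adjacent round. Apart from packet prefixes, every play belongs to a run of at least two rounds on the same arm. So this player was starting a packet. Every $1$ she sent was heard, and all packets contain the same number of ones. Hence the two strings agree. Two listeners on the same arm both hear only ones. The last claim is immediate. ∎

Each of the next four lemmas holds with probability at least $1-\delta/4$, given that the preceding phases succeeded. Their proofs are in the appendix.

**Lemma 2.** *All $N$ players begin Phase 2 in the same round, which is $O(L^3K/N)$. They have distinct names and a common estimate $\nu\in[N/3,4N]$.*

From that round on, cycles are aligned and nobody sends beacons. By Lemma 1 nobody returns to Phase 1, and posts do not interfere with work frames.

**Lemma 3.** *Phase 2 takes $O(L^6K/N)$ rounds and gives every player the value of $N$. Any later aggregate is correct if its meetings succeed. In an aggregate, each player shares her arm with another player in only $O(\lambda)$ meetings.*

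**Lemma 4.** *Phase 3 takes $O(L)$ stages and $O(L^2T^\star+L^8K/N)$ rounds. It returns $N$ arms whose means sum to at least $\mu_1+\dots+\mu_N-\epsilon$. Each has one owner, and nobody owns more than $17\lambda$.*

**Lemma 5.** *Phase 4 takes $O(L^8K/N)$ rounds and leaves every player owning exactly one arm of $B$.*

*Proof of Theorem 1.* Let $\mathcal G$ be the event that none of the failures excluded in the proofs of Lemmas 2–5 occurs, and add the four durations. All players settle in the same round on distinct arms. Nobody senses another collision, so the allocation is permanent. ∎

**Theorem 2.** *If all players arrive in round $0$, then $\mathbb E[C\,\mathbf 1_{\mathcal G}]=O(L^8N)$. For arbitrary arrivals, $\mathbb E[C\,\mathbf 1_{\mathcal G}]=O(L^8N+L^3K)$.*

*Proof.* We count collisions up to the first failure. Phase 1 lasts $O(L^3K/N)$ rounds and so contributes $O(L^3K)$. If everyone starts together, the arms played in a round of this phase are independent and uniform. A player then collides with probability at most $N/K$, and the expected contribution is $O(L^3N)$.

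After Phase 1, kept posts are distinct from one another. A new post coincides with another post with probability at most $1/64$, and displaces at most one kept post. The expected number of new posts therefore falls by a factor of at least $32$ per cycle. Posts contribute $O(Nf)$ in expectation.

In a timetable sweep there are at most $N\ell$ unplaced entries, each colliding with probability at most $\lambda/\ell$ (see the proof of Lemma 4). A collision involves at most one placed entry. The $O(L^2)$ sweeps thus contribute $O(L^2\lambda Nf)$ in expectation. Sampling causes no collisions.

A meeting lasts $O(L^5)$ rounds, and only players who share a listed arm can collide in it. Each player is in this position $O(L^3)$ times over all aggregates, by Lemma 3. In each of the $O(\lambda^3K/N)$ meetings used for draws, the expected number of such players is $O(N^2/K)$. There are $O(L^2)$ other meetings in Phases 3 and 4. Meetings therefore contribute $O(L^8N)$ in expectation. ∎

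**Corollary 1.** *With probability at least $1-\delta$, the regret of BLC from round $0$ on is $\tilde O(NT^\star)=\tilde O(K/\Delta^2)$, uniformly over all horizons if $\epsilon=0$, and up to the settling round if $\epsilon>0$.*

*Proof.* A round costs at most $N$, and $NT^\star\le K/\Delta^2$. If $\epsilon=0$, rounds after settling cost nothing. ∎

### C. Sample Complexity of BLC vs DLC

Suppose that $\epsilon=0$, that the means are bounded away from $0$ and $1$, and that all gaps to the boundary of the top $N$ are of order $\Delta$. The bound for DLC in [1] is then $\tilde O(K/\Delta^2)$ rounds, while Theorem 1 gives $\tilde O(K/(N\Delta^2))$. For a common start, the collision bound falls from $\tilde O(NK)$ to $\tilde O(N)$ in expectation. These gains are asymptotic, since the constants and logarithmic powers in BLC are large.

## IV. Lower Bounds

The arguments in this section are standard. We include them because Definition 1 does not require a stopping rule.

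**Theorem 3.** *Let $\epsilon=0$, $\delta\le1/8$ and $N<K$, and let all players start in round $0$. Consider a policy that eventually settles, with probability at least $1-\delta$, on every Bernoulli instance with a unique best set of $N$ arms. Let $\mu$ be a Bernoulli instance with distinct means in $[1/4,3/4]$. Suppose that the event $\mathcal G$ of settling by round $T$ has probability at least $1-\delta$ under $\mu$.*

*(a) Even if the policy is centralized and knows $N$,*
$$T\ge\frac{T^\star}{30}\ln\frac1{2.4\delta}.$$

*(b) If $N\ge2$ and the players run the same program with private coins, then $\mathbb E[C\,\mathbf 1_{\mathcal G}]\ge N/8$, even with common labels.*

*Proof.* (a) Fix $a>N$. Obtain $\mu'$ by raising $\mu_a$ to $\mu_N+\Delta_a/4\le7/8$. The unique best set under $\mu'$ contains $a$. Let $E$ be the event that $a$ is never played from round $T$ on. Then $\Pr_\mu(E)\ge1-\delta$ and $\Pr_{\mu'}(E)\le\delta$.

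The conditional probability $Z$ of $E$ given the first $T$ rounds is the same function under both instances, since they differ only at $a$. Let $n_a$ be the number of rewards of $a$ observed in those rounds. The change-of-measure inequality [18, Lemma 1], applied to an event of conditional probability $Z$, gives
$$\mathbb E_\mu[n_a]\,\mathrm{kl}(\mu_a,\mu'_a)\ge\mathrm{kl}(\mathbb E_\mu Z,\mathbb E_{\mu'}Z)\ge\mathrm{kl}(1-\delta,\delta)\ge\ln\frac1{2.4\delta}.$$
Here $\mathrm{kl}$ is the Bernoulli divergence, and $\mathrm{kl}(\mu_a,\mu'_a)\le(\mu'_a-\mu_a)^2/(\mu'_a(1-\mu'_a))\le15\Delta_a^2$. Now use $n_{N+1}\le T$ and $\sum_an_a\le NT$, and average the two resulting bounds.

(b) Until her first collision, a player behaves as she would alone. The $N$ solo runs are independent and identically distributed. Let $q_a$ be the probability that a solo run plays $a$ in round $T$. The expected number of top arms played by solo runs in that round is
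$$\sum_{a\le N}\bigl(1-(1-q_a)^N\bigr)\le N\bigl(1-(1-1/N)^N\bigr)\le3N/4,$$
by concavity. On $\mathcal G$, players who have never collided occupy distinct top arms. Hence $\mathbb E[C\,\mathbf 1_{\mathcal G}]\ge(1-\delta)N-3N/4\ge N/8$. ∎

The next observation explains why Theorem 1 cannot be obtained by first agreeing on labels.

**Proposition 1.** *If the labelings are independent uniform permutations, then under any decentralized policy a given player plays a given arm in her first $T$ rounds with probability at most $T/K$.*

*Proof.* Given the past, each new label she tries is uniform over the arms she has not yet played. She therefore discovers the arms in uniformly random order. ∎

## V. Conclusion

With collision sensing, idling and aligned slots, players need no common labels, clock or identities to match the centralized sample complexity up to polylogarithmic factors. We have not shown that the regret of BLC is optimal, and we report no experiments. A silent departure after round $0$ is not covered, although the guarantee applies again whenever a player arrives or restarts as a newcomer. It remains open whether the same bound holds without collision sensing, and what the correct logarithmic factors are.

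## VI. Appendix

If $X$ is a sum of independent indicators with mean $x$, Markov's inequality for $e^{\pm X}$ gives
$$x/2-\lambda\le X\le2x+\lambda\tag{2}$$
except with probability $2e^{-\lambda}$.

For each $r\ge0$, the proofs exclude at most $(K(\lambda+r))^{O(1)}$ bad events, each of probability at most $K^{O(1)}e^{-\lambda-r}$. For large $c_0$, their total probability is at most $\delta/4$. We say *w.h.p.* when excluding such events. In Phases 2–4 we analyze the process in which meetings and draws always succeed. It agrees with the real process until the first failure.

**Lemma 6.** *Let $I_0\le I_1\le\cdots$ take values in $\{1,\dots,N\}$. Suppose that, given the past, $1-I_t/I_{t+1}$ has mean at least $\rho(1-I_t/N)$. Then $\Pr(I_t<N)\le N^2e^{-\rho t}$.*

*Proof.* Put $\Phi_t=N/I_t-1$. The difference $\Phi_t-\Phi_{t+1}=(N/I_t)(1-I_t/I_{t+1})$ has conditional mean at least $\rho\Phi_t$. So $\mathbb E\Phi_t\le Ne^{-\rho t}$. If $I_t<N$ then $\Phi_t\ge1/N$, and Markov's inequality applies. ∎

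A *quiet interval* of a player consists of $2f$ consecutive rounds in which she listens on one arm, at her post or while settled, and nobody else plays it.

**Lemma 7.** *Given any history up to a round $t\ge0$, each player $v$ has a quiet interval within the next $5Pf$ rounds with probability at least $1/2$.*

*Proof.* A cycle with a kept post contains no beacon of $v$. It either contains a quiet interval or makes her drop the post. A settled player either has a quiet interval or senses a collision within $2f$ rounds. In the latter case her next cycle has a new post. The pause before Phase 2 lasts at most $Pf$ rounds and is also followed by a new post. So within $4Pf$ rounds, $v$ either has a quiet interval or begins a cycle with a new post.

Condition on the history at the start of that cycle. Consider a comparison execution with the same coins and rewards, in which $v$ does not listen at her post during this cycle. It is independent of her post. Call $(a,j)$ *blocked* if, in the comparison execution, some other player does one of the following during slot $j$ of $v$:

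- she plays $a$ in a work frame, at her post, or in a beacon;
- she becomes settled on $a$.

The cycle of $v$ overlaps at most two cycles of any other player. That player therefore contributes at most two work frames, two listening slots, two acts of settling and, in expectation, one beacon. Each of these concerns one arm and meets at most two slots. The expected number of blocked pairs is thus at most $14N$, out of $64K$.

A beacon of $v$ falls in her own slot with probability at most $4/P$. So with probability at least $1-14/64-4/P>1/2$, her post $(a,j)$ is unblocked and her listening is uninterrupted.

In that case the two executions agree until slot $j$ begins. Any other player who is then on $a$ had settled there earlier. She senses a collision no later than the first round of the slot, leaves within its first $f+1$ rounds, and idles for the rest of it. By induction on the rounds of the slot, all remaining players receive the same feedback in both executions, and so never play $a$. The last $3f-1$ rounds of the slot contain a quiet interval. ∎

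**Proof of Lemma 2:** Call a player *informed* once she holds the clock that reads $0$ in round $0$. At least one player is informed from the start. By Lemma 1, no younger clock ever appears.

Draw in advance the tag that each player will use on becoming informed. W.h.p. these $N$ tags are distinct. Let $\nu^*$ be the estimate computed from all of them. If $N<3\lambda$, then $\nu^*=N$. Otherwise (2) shows that, w.h.p., fewer than $3\lambda$ tags lie below $3\lambda/(4N)$ and at least $3\lambda$ are at most $9\lambda/N$. So $N/3\le\nu^*\le4N$.

Condition on such tags, and put $\tau^*=\lceil Q/\nu^*\rceil$. Until round $\tau^*$, informed players know only these tags. Their estimates are at most $\nu^*$, so they all remain in Phase 1.

Divide time into windows of $6Pf$ rounds. Suppose that $I$ players are informed at the start of a window ending before $\tau^*$. Fix an informed $u$ and an uninformed $v$. Call a frame of $u$ *available* if $v$ listens on one arm throughout it, at her post or while settled, and no third player plays that arm.

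Because of the guard frame and the delay of settled players, a player's actions in any $f$ consecutive rounds do not depend on feedback received in those rounds. So availability, and the arm concerned, are independent of the beacon choice of $u$ in that frame. In an available frame, $v$ therefore decodes a beacon of $u$ with probability $1/(PK)$.

Every quiet interval of $v$ contains an available frame of $u$. By Lemma 7, the expected number of beacons of $u$ that $v$ decodes in the first $5Pf$ rounds is at least $1/(2PK)$.

Let $Y$ be the number of initially uninformed players who decode a beacon sent in these rounds by an initially informed player. They are all informed by the end of the window. Two packets decoded by one player start at least $f-1$ rounds apart, so she decodes at most $6P$ of them. Each sender reaches at most $5P$ players, by Lemma 1. Hence
$$\mathbb EY\ge\frac{I(N-I)}{12P^2K},\qquad Y\le5PI,\qquad\mathbb E\frac{Y}{I+Y}\ge\frac{N-I}{12P^2(1+5P)K}.$$
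Lemma 6 applies with $\rho=\Omega(N/K)$. W.h.p. everyone is informed after $O(\lambda K/N)$ windows.

A tag that belongs to the sketch of all $N$ tags is never dropped by a player who knows it. Apply the same argument to the players who know such a tag. After $O(\lambda K/N)$ further windows, w.h.p. all sketches are complete. If the constant in $Q$ is large enough, both steps finish before round $Q/(4N)\le\tau^*$.

Everyone then has the deadline $\tau^*$ and begins Phase 2 in round $\tau^*+Pf=O(\lambda^3K/N)$. ∎

**Proof of Lemma 3:** Suppose that no arm is on more than $D$ lists. Fix an arm and an ordered pair of players who list it. In a work frame, the first sends and the second listens on this arm, with nobody else present, with probability at least
$$(2D)^{-2}(1-1/D)^{D-2}\ge1/(4eD^2).$$
So the meeting succeeds w.h.p. It lasts $O(\lambda^2(\lambda+r)(\lambda^2+r))$ rounds, which is $O(L^5)$ when $r=O(L)$. In Phase 2, (2) shows that w.h.p. each arm is on at most $2+\lambda$ lists.

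Suppose that $I$ players know the smallest name before a meeting. Let $Y$ count the arms listed by exactly two players, of whom exactly one knows it. Then $Y\le I$ and
$$\mathbb EY=I(N-I)K^{-1}(1-1/K)^{N-2}\ge I(N-I)/(eK).$$
By Lemma 6 with $\rho=N/(2eK)$, w.h.p. everyone knows this name after $m$ meetings.

Each player learned it strictly later than her parent, on an arm they both listed. So the parents form a spanning tree. In the reverse replay, each player hears from all her children before she meets her parent. In the forward replay the order is reversed. Aggregates are therefore correct, and each uses $2m=O(\lambda K/N)$ meetings.

In each of the $m$ original meetings, independently, a player shares her arm with probability at most $N/K$. The last claim follows from (2). ∎

**Proof of Lemma 4:** W.h.p. every arm is in at least one sample and, by (2), in at most $3\lambda$ samples. Also w.h.p., for every sample $A$ and every prefix $S=\{1,\dots,i\}$,
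$$p|S|/2-\lambda\le|A\cap S|\le2p|S|+\lambda.\tag{3}$$
In particular, the selection meetings respect the capacity $D$.

In a sweep, the position of an unplaced entry is uniform over at least $3\ell$ choices. Other players use the same arm in fewer than $3\lambda$ positions. So the entry collides with probability at most $\lambda/\ell\le1/3$, and w.h.p. all entries are placed. Placed entries continue to be played, so no two of them conflict. By Hoeffding's inequality, w.h.p. every rounded estimate in stage $r$ is within $\gamma_r$ of its mean.

We prove three statements by induction on $r$.

(i) No arm with mean at least $\mu_N-2\gamma_r$ has been discarded before stage $r$.

(ii) For each $j\le N$, at least $j$ nominated arms have value at least $\mu_j-3\gamma_r$.

(iii) $\mu_N-3\gamma_r\le x_r\le\mu_N+\gamma_r$.

Statement (i) holds for $r=1$. Assume it for $r$. If arms $1,\dots,j$ are all nominated, (ii) holds for $j$. Otherwise one of them is live for a player who did not nominate it. She nominated $17\lambda$ arms with estimates at least $\mu_j-\gamma_r$. These lie in the prefix $S=\{a:\mu_a\ge\mu_j-2\gamma_r\}$, so (3) gives $p|S|\ge8\lambda$.

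By (3) again, every sample contains at least $3\lambda$ arms of $S$. They are live by (i). So every player nominates at least $3\lambda$ arms with estimates at least $\mu_j-3\gamma_r$. Each arm has at most $3\lambda$ nominators, so these nominations cover at least $N$ distinct arms. This proves (ii).

The lower bound in (iii) is the case $j=N$. The upper bound holds because $B_r$ contains an arm with mean at most $\mu_N$. Finally, an arm with mean at least $\mu_N-2\gamma_{r+1}=\mu_N-\gamma_r$ has estimates at least $\mu_N-2\gamma_r\ge x_r-3\gamma_r$. It is not discarded, which gives (i) for $r+1$.

*Correctness.* By (ii), the arm of $B_r$ with the $j$th largest key has mean at least $\mu_j-4\gamma_r$. Under the first stopping rule, the total loss is at most $\epsilon$. Under the second, all live arms were nominated and there are only $N$ of them, so $B=\{1,\dots,N\}$.

*Duration.* By (iii), every arm that is live in stage $r$ belongs to $S_r=\{a:\mu_a\ge\mu_N-14\gamma_r\}$. By (3), $\ell\le3\lambda|S_r|/N$ in that stage.

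Let $R$ be the first $r$ with $14\gamma_r<\Delta$. Then $2^R\le28/\Delta$ and $R=O(L)$. If $\Delta=\epsilon/N$, the first stopping rule applies by stage $R$. Otherwise $S_R=\{1,\dots,N\}$ and the second applies.

If $r\le R$ and $a>N$ lies in $S_r$, then $2^r\le28/\Delta_a$. Summing a geometric series for each arm gives
$$\sum_{r\le R}4^r|S_r|=O\Bigl(\frac N{\Delta^2}+\sum_{a>N}\frac1{\Delta_a^2}\Bigr)=O(NT^\star).$$
Sampling in stage $r$ takes $O(\ell(4^rL+f))$ rounds, for a total of $O(L^2T^\star+L^4K/N)$. The timetables take $O(L^5K/N)$ rounds. The $O(L^2)$ aggregates and $O(L)$ selection meetings take $O(L^8K/N)$. ∎

**Proof of Lemma 5:** A draw fails with probability at most $(1-N/K)^{\lambda K/N}\le e^{-\lambda}$. The first member of $B$ in a sequence of independent uniform arms is uniform on $B$. We may therefore treat all draws as independent and uniform on $B$.

Lists have at most $17\lambda+1$ entries. By (2), w.h.p. an arm is chosen as a fresh arm at most $2+\lambda$ times per meeting, and is drawn at most $2(h+1)+\lambda$ times per iteration. So all meetings respect the capacity $D$. There are $O(\lambda^3K/N)$ meetings, which gives the stated duration.

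Consider an iteration that starts with $s\ge1$ homeless players. There are $N$ owned arms, so there are also $s$ spare arms and $s$ trees, each of depth at most $h$.

If a homeless player claims an arm in a tree, some claim reaches its root. From the root, the remembered claimants form a path of increasing depth that ends at a homeless player. The grants house this player and give every other player on the path a new seat. Paths in different trees are disjoint, because each player has at most one target. So every claimed tree houses one player, and nobody becomes homeless. It remains to show that a constant fraction of the trees is claimed in expectation.

Let $X_i(t)$ be the size of tree $i$ after $t$ growth steps. Put $X(t)=\sum_iX_i(t)$, and let $U_t=N-X(t)$ be the number of closed seats.

*The trees cover $B$.* Given the past, the increment $Y$ of $X=X(t)$ is $\mathrm{Bin}(U_t,X/N)$, with mean $y=U_tX/N\le X$. For $U_t\ge1$, let $Y'\sim\mathrm{Bin}(U_t-1,X/N)$. Jensen's inequality gives
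$$\mathbb E\frac Y{X+Y}=y\,\mathbb E\frac1{X+1+Y'}\ge\frac y{3X}=\frac13\Bigl(1-\frac XN\Bigr).$$
By Lemma 6, $\Pr(X(h)<N)\le N^2e^{-\lambda}\le1/32$.

*The trees are balanced.* Given the past, the increment of $X_i(t)$ is $\mathrm{Bin}(U_t,X_i(t)/N)$. Put
$$G_t=\prod_{j<t}(1+U_j/N),\qquad W_i(t)=X_i(t)/G_t.$$
The factor $G_{t+1}$ is determined after $t$ steps, so $W_i$ is a martingale with $W_i(0)=1$. The conditional variance of its next increment is at most
$$\frac{U_tX_i(t)}{NG_{t+1}^2}\le W_i(t)\Bigl(\frac1{G_t}-\frac1{G_{t+1}}\Bigr).$$
The last bracket is also determined after $t$ steps. We may thus replace $W_i(t)$ by $W_i(h)$ when taking expectations. The sum over $t$ then telescopes:
$$\mathbb EW_i(h)^2\le1+\mathbb E\bigl[W_i(h)(1-1/G_h)\bigr]\le2.$$

The Paley–Zygmund inequality gives $\Pr(W_i(h)\ge1/2)\ge1/8$. Markov's inequality gives $\Pr(\sum_jW_j(h)>32s)\le1/32$. So with probability at least $1/16$, we have $X(h)=N$ and
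$$\frac{X_i(h)}N=\frac{W_i(h)}{\sum_jW_j(h)}\ge\frac1{64s}.$$

The last draws of the $s$ homeless players are independent of the trees. On this event, one of them hits tree $i$ with probability at least $1-e^{-1/64}\ge1/65$. An iteration therefore houses at least $s/1040$ players in expectation. After $1040\lambda$ iterations, the expected number of homeless players is at most $Ne^{-\lambda}$. W.h.p. there are none, and then everyone owns exactly one arm. ∎
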